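# PREDICTING AS WELL AS THE BEST EXPRESSION OF A FINITE-DOMAIN GRAMMAR, FASTER THAN EXHAUSTIVE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that hypothetical knowledge about a function is given by a grammar of expressions and a bound on their size, and that it leaves $N$ hypotheses. The operations are arbitrary tables, with at most two arguments, over a finite domain $D$. We give a randomized algorithm whose average loss exceeds that of the best hypothesis by at most $\varepsilon$, even on noisy or adversarial examples. For every fixed $\eta>0$ it needs $(|D|/\varepsilon)^{O(1)}\log N$ examples and time $N^{\omega/3+\eta}$, up to a factor polynomial in the input size and $1/\varepsilon$. Here $\omega$ is the exponent of matrix multiplication, so $\omega/3<0.791$. The algorithm predicts by a short rule composed of several expressions. Under the Strong Exponential Time Hypothesis, no such saving is possible if the rule must be a single expression of the grammar. For error-free examples the result extends to exact rational arithmetic.

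## 1 Introduction

Suppose that our knowledge about an unknown function leaves $N$ candidate descriptions. Few examples are needed to deal with them. If one candidate is correct, the halving algorithm [2] makes at most $\log_2N$ wrong predictions. If none is, the weighted majority algorithm [3] does almost as well as the best of them. But both algorithms inspect every candidate, and $N$ is usually exponential in the length of a description.

Bārzdiņš and Sarkans [1] asked how far such a search can be reduced when the knowledge is written as an attribute grammar. For unambiguous grammars with finite attribute domains they showed how to enumerate just the descriptions that match the knowledge. An input/output example over a domain $D$ can serve as one more attribute. However, each example multiplies the setup time by up to $|D|^2$, and a wrong example eliminates the target. So only a few reliable examples can be built into the grammar, and the remaining descriptions are searched exhaustively.

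Is this last search necessary? We show that for predicting the values of the function it is not. For every such grammar, the time can be reduced from $N$ to about $N^{\omega/3}$, while the number of examples stays logarithmic in $N$. The exponent does not depend on the grammar, the operations, the domain, the accuracy or the amount of noise. It is below $0.791$ by [4], and at most $3/4$ by the recent preprint [5].

Let us explain the idea on an example. The expression $(x+y)*(z-x*y)$ can be cut into

$$u=\square_1*(z-\square_2)\qquad\text{and}\qquad v=(x+y,\ x*y).$$

On any input, the two parts communicate only through two elements of $D$. We will cover the hypothesis space by few products $U\times V$ of this kind, with about $\sqrt N$ parts on each side. The agreement of a hypothesis with the examples then becomes an inner product of a vector depending on $u$ and a vector depending on $v$. Fast matrix multiplication finds the large inner products, provided that almost all others are very small.

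This proviso is the obstacle, since expressions of one grammar can be strongly correlated with each other and with the target. We therefore make the learner enforce it. The learner forecasts the outputs so that its errors are uncorrelated with a random sample of $N^{2/3}$ hypotheses. Only about $N^{1/3}$ hypotheses can then remain correlated with the errors, and the important ones among these can be found.

The closest earlier result is due to Valiant [6]. He obtained the exponent $\omega/3$ for sparse parities with random noise under the uniform distribution, where different hypotheses are automatically uncorrelated. Our search for large inner products follows his method, in the form given by Karppa, Kaski and Kohonen [7]. Cutting expressions into balanced parts goes back at least to Brent [8]. The forecasting step combines defensive forecasting [9] with the loss decomposition of [10]. Hazan and Koren [11] used a random sample of experts together with an optimization oracle, and sampled committees appear in [12].

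Other ways of shortening the search need more structure. Bidirectional search, as in [13], relies on invertible operations. Formulas over AND, OR and NOT can be learned much faster through low-degree threshold polynomials [14]. For error-free examples one can also combine [1] with halving: build the first $j$ mistakes into the grammar at cost $|D|^{2j}$, and list the at most $N/2^j$ survivors. This gives the exponent $1-1/(1+2\log_2|D|)$, which is $2/3$ for $|D|=2$ but tends to 1 as $D$ grows. We know of no earlier exponent below 1 that holds for all finite domains and all operations.

## 2 Main Theorems

Fix a finite domain $D$ with $|D|\ge2$, and $d$ variables ranging over $D$. By a *grammar* $G$ we mean a context-free grammar, possibly with several start symbols, whose productions have at most two nonterminals on the right-hand side.

- A production with $k\in\{1,2\}$ nonterminals carries the table of a function $D^k\to D$.
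- A production without nonterminals carries a variable or an element of $D$.

Partial operations are allowed by including a value "undefined" in $D$. Thus every inference tree $h$ computes a function $h:D^d\to D$. Its *size* is the number of productions applied in it.

Given $n$, let $H$ be the set of inference trees of size at most $n$ rooted at a start symbol. We call them *hypotheses* and put $N=|H|$. We assume $N\ge2$. For an unambiguous grammar, $N$ is the number of expressions.

Knowledge expressed by finite synthesized attributes and conditions is covered by this definition. As in [1], take the pairs ⟨symbol, attribute value⟩ as nonterminals and keep the productions that satisfy the conditions. Then $N$ counts only the acceptable trees.

Algorithms run on a RAM that can draw random integers. We write $O^*(\cdot)$ for bounds that hold up to a polynomial in the input length, $n$, $d$, $|D|$, $\log(1/\delta)$ and, where they occur, $1/\rho$, $1/\varepsilon$ and $T$. The degree of this polynomial depends only on the fixed number $\eta$. Note that $\log N=O^*(1)$. We use the standard fact that, for every $\gamma>0$, two $k\times k$ integer matrices with $b$-bit entries can be multiplied in time $O(k^{\omega+\gamma})\,b^{O(1)}$.

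Given inputs $x_1,\dots,x_m\in D^d$ and rational tables $w_1,\dots,w_m:D\to[-1,1]$, put

$$\operatorname{score}(h)=\frac1m\sum_{i=1}^m w_i(h(x_i)).$$

The first theorem lists the hypotheses of large score. Its cost depends on how many hypotheses have a score that is not very small.

**Theorem 1.** *For every $\eta>0$ there are an integer $c_1\ge1$ and a randomized algorithm with the following property. Given $G$, $n$, the $x_i$ and $w_i$, and $\rho,\delta\in(0,1)$, with probability at least $1-\delta$ it lists exactly the hypotheses with $|\operatorname{score}(h)|\ge\rho$, in time*

$$O^*\big(N^{\omega/3+\eta}+N^{1/3}M\big).$$

*Here $M$ is the number of hypotheses with $|\operatorname{score}(h)|>\tau$, where $\tau=(\rho/|D|)^{c_1}$.*

*Proof.* Annotate every nonterminal with the size, at most $n$, of the tree to be derived from it. The grammar becomes acyclic and has $O^*(1)$ productions. Let $L(X)$ be the set of trees of an annotated nonterminal $X$, and let $N_X=|L(X)|$. These numbers are computed by dynamic programming, and nonterminals with $N_X=0$ are removed. Using the counts, we can list $L(X)$, or sample it uniformly, in time $O^*(1)$ per tree. The set $H$ is a disjoint union of $O^*(1)$ sets $L(X)$.

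A *context* is a tree in which some leaves are numbered holes, each labelled by a nonterminal. Let $\operatorname{Con}(X,Y)$ be the set of contexts with root $X$ and a single hole, labelled $Y$. Such a context is either the hole alone, or a production with a context at one child and a tree at the other child, if there is one. So these sets can also be counted, and listed in time $O^*(1)$ per element. A context together with a tree filling its hole amounts to a tree with a marked node. Hence

$$|\operatorname{Con}(X,Y)|\le nN_X/N_Y. \tag{1}$$

A *rectangle* is a pair $(U,V)$, where $U$ is a set of contexts with holes labelled $Y_1,\dots,Y_k$ and $V=L(Y_1)\times\dots\times L(Y_k)$. We allow $k=0$. Its trees are the trees $u[v]$ obtained by filling the holes of $u\in U$ with $v\in V$.

**Lemma 2.** *Fix an integer $r\ge0$. For every $X$ and every rational $B\ge1$, the set $L(X)$ is a union of $O^*(1)$ rectangles, each with at most $r+1$ holes and with*

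$$|V|\le B,\qquad |U|\le n^r\max(1,N_X/B)\,B^{2^{-r}}.$$

*The rectangles can be listed in time $O^*(1)$ times the sum of these two bounds.*

*Proof.* If $N_X\le B$, let $U$ consist of one hole and let $V=L(X)$. If $N_X>B$ and $r=0$, let $U=L(X)$, with no holes.

Now let $N_X>B$ and $r\ge1$. Every tree of $L(X)$ has a node whose label $Y$ satisfies $N_Y>B$, while the labels of all its children have counts at most $B$. Such a node is found by descending from the root. For every production $f$ that can occur at such a node, we cover the trees that contain $f$.

*Case 1: the product of the children's counts is at most $B$.* This includes all productions with fewer than two children. Take all contexts of $\operatorname{Con}(X,Y)$, put $f$ in the hole, and make its children the new holes. Then $|V|\le B$, and (1) gives $|U|\le nN_X/B$.

*Case 2: there are two children, and $N_{Y_1}N_{Y_2}>B$.* Name them so that $N_{Y_1}\ge N_{Y_2}$, and put $B'=B/N_{Y_1}$. Then $1\le B'<\sqrt B$ and $N_{Y_2}>B'$. Apply the lemma inductively to $Y_2$, $B'$ and $r-1$.

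For each resulting rectangle $(U',V')$, form $U$ as follows. Take a context of $\operatorname{Con}(X,Y)$ and put $f$ in its hole. Leave a hole at the child $Y_1$, and put a member of $U'$ at the child $Y_2$. Then $|V|=N_{Y_1}|V'|\le B$. Since $N_Y\ge N_{Y_1}N_{Y_2}$,

$$|U|\le \frac{nN_X}{N_Y}\cdot n^{r-1}\frac{N_{Y_2}}{B'}\,(B')^{2^{1-r}}\le n^r\,\frac{N_X}{B}\,B^{2^{-r}}.$$

Each level of the induction adds at most one to the bound on the number of holes. It multiplies the number of rectangles by at most the number of productions. The construction lists the sets within the stated time, and duplicates are removed by sorting. □

Let $\gamma>0$ be a sufficiently small constant, depending on $\eta$. Choose $r$ with $2^{-r}\le\gamma$, and put $C=1+\lceil1/\gamma\rceil$ and $c_1=(r+1)C$. Lemma 2 with $B=\lceil\sqrt N\rceil$ covers $H$ by $O^*(1)$ rectangles with sides of size $O^*(N^{1/2+\gamma})$. We treat each of them separately.

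*Scores as inner products.* Let the rectangle have $k\le r+1$ holes. For $j=(i,e)$ with $i\le m$ and $e\in D^k$, define:

- $\Phi_j(u)$ as $w_i$ applied to the value of $u$ on $x_i$ when the holes have the values $e$;
- $\Psi_j(v)$ as 1 if the trees of $v$ have the values $e$ on $x_i$, and as 0 otherwise.

For uniformly random $j$,

$$\kappa(u,v):=\mathbb E_j\,\Phi_j(u)\Psi_j(v)=\operatorname{score}(u[v])/|D|^k .$$

Put $\theta=\rho/|D|^{r+1}\le1/2$. If $|\operatorname{score}(u[v])|\ge\rho$, then $|\kappa|\ge\theta$. If $|\operatorname{score}(u[v])|\le\tau$, then $|\kappa|\le\tau\le\theta^C$.

*Parameters.* Let $g=\lceil N^{1/6}\rceil$, and let $p$ be the least positive integer with $\theta^{2p(C-1)}\le1/(100g)$. Put

$$\sigma=\theta^{2p},\qquad s=\lceil100g/\sigma\rceil .$$

Then $p=O(\log N)$. By minimality of $p$ we have $1/\sigma\le\theta^{-2}(100g)^{1/(C-1)}$, so $s=O^*(N^{1/6+\gamma})$. Also,

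$$\theta^{2pC}\le\frac{\sigma}{100g},\qquad \frac1s\le\frac{\sigma}{100g}. \tag{2}$$

Divide $U$ and $V$ into $O^*(N^{1/3+\gamma})$ groups of at most $g$ elements each. A *block* is a product $I\times J$ of a group from $U$ and a group from $V$.

*One trial.* Draw $2s$ independent $p$-tuples $\mathbf a_1,\dots,\mathbf a_s,\mathbf b_1,\dots,\mathbf b_s$ of independent uniform indices $j$. For a tuple $\mathbf a$, write $\Phi_{\mathbf a}=\prod_{j\in\mathbf a}\Phi_j$ and $\Psi_{\mathbf a}=\prod_{j\in\mathbf a}\Psi_j$. Put

$$K_1(u,v)=\frac1s\sum_{l=1}^s\Phi_{\mathbf a_l}(u)\Psi_{\mathbf a_l}(v),$$

and define $K_2$ in the same way from the $\mathbf b_l$. For fixed $(u,v)$, the variables $K_1$ and $K_2$ are independent, with mean $\kappa^p$ and variance at most $1/s$.

Draw independent uniform signs $\xi_u$ and $\xi'_v$. For every block compute

$$S_{IJ}=\sum_{u\in I,\,v\in J}\xi_u\xi'_v\,K_1(u,v)K_2(u,v).$$

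The block *responds* if $|S_{IJ}|\ge\sigma/4$.

Suppose that all scores in the block are at most $\tau$ in absolute value. The products $\xi_u\xi'_v$ are orthonormal, so (2) gives

$$\mathbb E\,S_{IJ}^2\le g^2\big(\theta^{2pC}+1/s\big)^2\le(\sigma/50)^2 .$$

By Markov's inequality, the block responds with probability less than $0.01$.

Suppose instead that the block contains a pair $(u,v)$ whose score is at least $\rho$ in absolute value. Then $|\kappa|^p\ge\sqrt\sigma$. By Chebyshev's inequality, each of $|K_1|$ and $|K_2|$ is below $\sqrt\sigma/2$ with probability at most $4/(s\sigma)\le0.04$. So $|K_1K_2|\ge\sigma/4$ at this pair with probability at least $0.92$.

For all real $a$ and $b$, one of $|b+a|$ and $|b-a|$ is at least $|a|$. Apply this first to the sign $\xi'_v$ within the row of $u$, and then to the sign $\xi_u$. It follows that $|S_{IJ}|\ge|K_1(u,v)K_2(u,v)|$ with probability at least $1/4$ over the signs. Hence the block responds with probability at least $0.23$.

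*Time of a trial.* We have

$$S_{IJ}=\frac1{s^2}\sum_{l,l'}P_I(l,l')\,P'_J(l,l'),$$

where

$$P_I(l,l')=\sum_{u\in I}\xi_u\Phi_{\mathbf a_l}(u)\Phi_{\mathbf b_{l'}}(u),\qquad P'_J(l,l')=\sum_{v\in J}\xi'_v\Psi_{\mathbf a_l}(v)\Psi_{\mathbf b_{l'}}(v).$$

The computation has three stages.

1. Computing all the factors $\Phi_{\mathbf a_l}(u)$, $\Phi_{\mathbf b_l}(u)$, $\Psi_{\mathbf a_l}(v)$ and $\Psi_{\mathbf b_l}(v)$ takes time $O^*(N^{2/3+2\gamma})$.
2. Each $P_I$ and each $P'_J$ is a product of an $s\times g$ matrix and a $g\times s$ matrix. Together they take time $O^*(N^{1/3+\omega/6+O(\gamma)})$.
3. All the $S_{IJ}$ form one matrix product whose three dimensions are $O^*(N^{1/3+2\gamma})$. It takes time $O^*(N^{\omega/3+O(\gamma)})$.

After clearing denominators, all numbers have $O^*(1)$ bits. Since $\omega\ge2$, the total is $O^*(N^{\omega/3+\eta})$ for small enough $\gamma$.

*Output.* Run $O^*(1)$ independent trials, and select the blocks that respond in at least a tenth of them. By Hoeffding's inequality and a union bound over all blocks of all rectangles, the following holds with probability at least $1-\delta$. Every block containing a score of absolute value at least $\rho$ is selected, and every selected block contains a score of absolute value greater than $\tau$.

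A tree can be written as $u[v]$ in at most $n^{r+1}$ ways in one rectangle. So $O^*(M)$ blocks are selected. Compute the exact scores in each of them, in time $O^*(g^2)=O^*(N^{1/3})$ per block. Output the hypotheses that reach $\rho$, omitting repetitions. □

In general $M$ can be as large as $N$. The next theorem makes no assumption about it.

Let $\ell:D\times D\to[0,1]$ be a rational table, where $\ell(a,y)$ is the *loss* of predicting $a$ when the output is $y$. We extend $\ell$ to probability distributions on $D$ by taking expectations. A *rule* maps each input $x\in D^d$ to a distribution $z(x)$ on $D$.

Learning proceeds in rounds. In round $t$ the learner publishes a rule $z_t$. Then an adversary, who knows everything except the learner's future random choices, chooses an example $(x_t,y_t)\in D^d\times D$.

**Theorem 3.** *For every $\eta>0$ there are a constant $c$ and a randomized learner with the following property. Given $G$, $n$, $\ell$, numbers $\varepsilon,\delta\in(0,1/2]$ and an integer $T\ge(|D|/\varepsilon)^c\ln(N/\delta)$, with probability at least $1-\delta$ it achieves*

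$$\sum_{t=1}^T\ell(z_t(x_t),y_t)\ \le\ \min_{h\in H}\sum_{t=1}^T\ell(h(x_t),y_t)+\varepsilon T$$

*in total time $O^*(N^{\omega/3+\eta})$. Each rule has size $O^*(1)$ and can be evaluated in time $O^*(1)$.*

*Proof.* Put

$$\rho=\varepsilon/4,\qquad\tau=(\rho/|D|)^{c_1},\qquad\beta=\tau/7,\qquad Q=\lceil|D|/\beta\rceil .$$

For large enough $c$ we have $T\ge\beta^{-2}\ln(2N+1)$, and in particular $\rho T\ge1$.

Besides the prediction $z$, a rule will produce a *forecast* $q$ of the output. Both are distributions on $D$ whose probabilities are multiples of $1/Q$. Below, $z_t$ and $q_t$ stand for their values at $x_t$. Define

$$w_t(a)=\ell(a,y_t)-\ell(a,q_t),\qquad R_t(h)=\sum_{i\le t}w_i(h(x_i)),\qquad R_0(h)=0.$$

Thus $R_t(h)$ is the difference between the actual loss of $h$ and its forecast loss.

The learner keeps a growing *pool* of hypotheses and a set of *tests*. There is one special test $0$, and there are two tests $(h,+)$ and $(h,-)$ for each $h$ in the pool. For an input $x$, the tests have the matrices

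$$A_0(a,y)=\ell(a,y),\qquad A_{h,\pm}(a,y)=\pm\ell(h(x),y),$$

which we also extend to distributions. The *gain* of test $j$ in round $t$ is

$$A_j(z_t,y_t)-A_j(z_t,q_t)\in[-1,1].$$

For the test $(h,\pm)$ this equals $\pm w_t(h(x_t))$. Every test has a *weight*, which is 1 when the test is created.

**Initial step.** Put

$$\Gamma=T\big(|D|^{d+1}(Q+1)^{|D|}\big)^T .$$

Fill the pool with $\lceil N^{2/3}\ln(3\Gamma/\delta)\rceil$ independent uniform hypotheses, omitting repetitions.

**Iterative step.** In round $t$:

1. Draw a *committee* of $\lceil2\beta^{-2}\ln(6T|D|^{d+2}/\delta)\rceil$ tests independently, with probabilities proportional to their weights.

2. Publish the following rule. On input $x$, let $\bar A$ be the average of the committee's matrices. It has the form $\bar A(a,y)=\alpha\ell(a,y)+F(y)$ with $\alpha\ge0$. By linear programming, find a saddle point $(z^*,q^*)$ of $\bar A$, where $z^*$ minimizes and $q^*$ maximizes. If $\alpha=0$, choose $z^*$ to minimize $\ell(\cdot,q^*)$. Round $z^*$ and $q^*$ to distributions $z$ and $q$ with denominator $Q$, moving each by at most $\beta$ in the $L_1$ norm.

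3. Receive $(x_t,y_t)$. Multiply the weight of each test by $1+\beta\cdot(\text{its gain})$.

4. Apply Theorem 1, with failure probability $\delta/(3T)$, to the pairs $(x_i,w_i)$ for $i\le t$, padded by $T-t$ zero tables. The score of $h$ is then $R_t(h)/T$. Add to the pool every listed hypothesis that is not yet in it.

We first name three events, each of probability at least $1-\delta/3$.

(a) In every round and for all $x,a,y$, the entry $\bar A(a,y)$ is within $\beta$ of the weighted average $A(a,y)$ over all tests. This follows from Hoeffding's inequality and a union bound.

(b) For every possible sequence $(x_i,y_i,q_i)_{i\le t}$ with $t\le T$: if at least $N^{1/3}$ hypotheses satisfy $|R_t(h)|>\tau T$, then the initial pool contains one of them. Indeed, there are at most $\Gamma$ such sequences. For each of them, the initial pool misses the set in question with probability at most $\delta/(3\Gamma)$.

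(c) Every call in step 4 gives the correct list within the time stated in Theorem 1.

Assume from now on that all three events hold.

*No test gains much.* The saddle point satisfies, for all $y$ and $a$,

$$\bar A(z^*,y)\le\bar A(z^*,q^*),\qquad \ell(z^*,q^*)\le\ell(a,q^*).$$

All matrix entries lie in $[-1,1]$. Rounding therefore costs at most $3\beta$ in each inequality, and replacing $\bar A$ by $A$ costs at most $2\beta$. Hence

$$A(z,y)-A(z,q)\le5\beta,\qquad \ell(z,q)\le\ell(a,q)+3\beta. \tag{3}$$

By the first inequality, step 3 multiplies the total weight by at most $1+5\beta^2$. At most $2N+1$ tests are ever created. So no weight ever exceeds $(2N+1)e^{5\beta^2T}$.

Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the total gain of any test, from its creation up to any later round, is at most

$$\beta^{-1}\ln(2N+1)+6\beta T\le7\beta T=\tau T. \tag{4}$$

*Running time.* Apply (4) to the tests $(h,+)$ and $(h,-)$. Every member of the initial pool satisfies $|R_t(h)|\le\tau T$ for all $t$. By (b), fewer than $N^{1/3}$ hypotheses violate this inequality at any given time. So $M<N^{1/3}$ in every call to Theorem 1, and the call takes time $O^*(N^{\omega/3+\eta})$.

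Each call adds fewer than $N^{1/3}$ hypotheses, because $\rho>\tau$. The pool thus has size $O^*(N^{2/3})$ throughout. Thanks to the rounding, all weights have $O^*(1)$ bits. This proves the time bound. A rule is determined by its committee and $\ell$, so it has the stated size and evaluation time.

*Loss.* We claim that every $h\in H$ satisfies

$$|R_T(h)|\le\rho T+1+\tau T. \tag{5}$$

If $h$ belongs to the initial pool, this follows from (4). If $h$ never enters the pool, then $|R_T(h)|<\rho T$ by (c). Otherwise $h$ enters at the end of some round $t$. Then $|R_{t-1}(h)|<\rho T$, so $|R_t(h)|<\rho T+1$. By (4), the subsequent change has absolute value at most $\tau T$. This proves (5).

Finally, write

$$\ell(z_t,y_t)-\ell(h(x_t),y_t)=\big[\ell(z_t,y_t)-\ell(z_t,q_t)\big]+\big[\ell(z_t,q_t)-\ell(h(x_t),q_t)\big]-w_t(h(x_t)).$$

The first bracket is the gain of test $0$. Sum over $t$, and bound the three terms by (4), (3) and (5) respectively. The total is at most

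$$\tau T+3\beta T+(\rho T+1+\tau T)\le4\rho T=\varepsilon T,$$

since $2\tau\le\rho$, $3\beta\le\rho$ and $1\le\rho T$. □

Two standard conversions give the usual forms of the result. In both, the constant $c$ depends only on $\eta$.

**Corollary 4.** *Suppose that the outputs in an arbitrary infinite sequence of examples are the values of some $h^*\in H$. There is a learner that predicts each output from its input and, with probability at least $1-\delta$, makes at most $|D|^c\ln(N/\delta)$ mistakes. It spends time $O^*(1)$ on each prediction and total time $O^*(N^{\omega/3+\eta})$ on all other work.*

*Proof.* Use Theorem 3 with $\varepsilon=1/4$, the least admissible $T$, and the loss that is 1 for unequal values and 0 for equal ones. Predict a most probable value of the current rule. Pass an example to the learner only when this prediction is wrong.

On such an example the correct value has probability at most $1/2$, so the learner's loss is at least $1/2$. The loss of $h^*$ is 0. Hence $T$ mistakes would contradict Theorem 3. □

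**Corollary 5.** *Suppose that the examples are drawn independently from an arbitrary distribution on $D^d\times D$. From $\lceil(|D|/\varepsilon)^c\ln(N/\delta)\rceil$ examples, in time $O^*(N^{\omega/3+\eta})$, one can find a rule of size and evaluation time $O^*(1)$. With probability at least $1-\delta$, its expected loss exceeds that of the best hypothesis by at most $\varepsilon$.*

*Proof.* Run Theorem 3 with $\varepsilon/3$ and $\delta/3$, and output the average of its $T$ rules. By Azuma's inequality, except with probability $\delta/3$, the average expected loss of these rules exceeds their average observed loss by at most $\varepsilon/3$. The same bound holds for the excess of the observed loss of the best hypothesis over its expected loss. Add the three errors. □

Our rules combine several hypotheses. A familiar reduction shows that this cannot be avoided under the Strong Exponential Time Hypothesis (SETH) [15]. We use its randomized form: for no $\gamma>0$ can satisfiability of CNF formulas with $k$ variables be decided, with bounded error, in time $2^{(1-\gamma)k}$ times a polynomial in the formula length.

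**Theorem 6.** *Under SETH, for no $\gamma>0$ can one decide in time $O^*(N^{1-\gamma})$ whether some hypothesis agrees with all the given examples. This holds even when $D=\{0,1\}$ and the only operation is $\vee$.*

*Proof.* Given a CNF formula with $k$ variables, introduce a separate input variable for each of its $2k$ literals. Let $Y_i$ derive either of the two input variables belonging to the $i$th variable of the formula. Let the grammar derive $Y_1\vee(Y_2\vee\cdots\vee Y_k)$. Its $N=2^k$ hypotheses correspond to the truth assignments.

For each clause, make an example with output 1 whose input is 1 exactly on the literals of that clause. A hypothesis agrees with this example if and only if its assignment satisfies the clause. □

Consequently, under SETH, no learner with polynomially many mistakes and total time $O^*(N^{1-\gamma})$ can always use a single hypothesis of $H$ as its rule. Otherwise we could keep presenting an example on which its current hypothesis fails, and so solve the problem of Theorem 6.

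## 3 Examples

The first example concerns geometric formulas fitted to noisy measurements. Let $D$ consist of the $b$-bit fixed-point numbers and the value "undefined". Give $+$, $-$, $*$, $/$ and the square root by tables, with any rounding convention, and let $\ell$ be a truncated squared error. The knowledge may consist of the dimension rules of [1], together with a bound on the number of multiplications.

Corollary 5 gives a rule within $\varepsilon$ of the best admissible formula. The time is $N^{\omega/3+\eta}2^{O(b)}$, up to a polynomial factor. Here $N$ counts only the formulas that pass the dimension check and the bound. Thus the two savings combine: the knowledge reduces $N$, and the algorithm reduces the exponent.

The second example concerns Boolean formulas with at most $s$ leaves over $d$ variables, where all 16 binary operations are allowed. Here $N\le(64d)^s$. For every fixed accuracy and confidence, these formulas can be learned from $O(s\log(2d))$ examples in time

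$$(64d)^{(\omega/3+\eta)s}\,(sd)^{O(1)},$$

under any distribution and with arbitrary noise. The class contains the parities of $s$ variables, for which the exponent agrees with that of [6].

Functions of $k$ out of $d$ Boolean variables can be treated similarly. Let $D$ consist of the bit strings of length at most $k$. The grammar appends $k$ variables to a string and then applies one of $2^{2^k}$ tables. For fixed $k$, accuracy and confidence, the time is $O(d^{(\omega/3+\eta)k+c})$, where $c$ depends only on $\eta$.

The last example is the grammar of arithmetic expressions with no bound on the intermediate values. Its domain is infinite. We can still handle it, because our exponent does not grow with $|D|$.

**Corollary 7.** *Let the grammar use $+$, $-$, $*$, $/$ and the identity over the rationals. Suppose that all inputs and constants have numerators and denominators of absolute value at most $2^b$, where $b\ge1$. Suppose also that the outputs are the values of some $h^*\in H$ that never divides by zero on the presented inputs. Then Corollary 4 holds with $(2nb)^c\ln(N/\delta)$ mistakes, where $O^*$ also hides a polynomial in $b$.*

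*Proof.* Treat the constants as additional variables, and put $B=n(b+1)$. Evaluate $h^*$ on an input $x$ as a fraction, without cancelling. By induction, the numerator and denominator at every node have absolute value at most $2^B$.

Call a prime *bad* for $x$ if it divides one of these denominators. There are at most $nB$ bad primes. Modulo any other prime, evaluating $h^*$ gives the residue of $y=h^*(x)$.

Put $P=200nB$, and take the first $P$ primes larger than $P$. All of them are at most $P^2$. Let $D$ be the disjoint union of their fields, together with "undefined". Operations act within each field, and give "undefined" on mixed arguments or division by zero. For each of these primes $p$, an example $(x,y)$ has a reduction modulo $p$, in which a fraction without a residue becomes "undefined".

Run the learner of Theorem 3 over $D$, with the parameters used in Corollary 4 and confidence parameter $\delta/2$. To predict $y$, take the most probable value of the current rule on each of the $P$ reductions of $x$. Replace a value outside the appropriate field by 0. Combine the residues into one residue $R$ modulo the product $\Pi>P^P$ of the primes. Following [16], compute by Gauss reduction a shortest nonzero vector of the lattice

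$$\{(a,a')\in\mathbb Z^2:\ a\equiv Ra'\pmod\Pi\}.$$

Predict the ratio of its coordinates, or 0 if the second coordinate vanishes.

Suppose that at most $P/8$ of the primes are bad or mispredicted. Their product $E$ is at most $P^{P/4}$. If $a/a'$ is the uncancelled fraction for $y$, then $(Ea,Ea')$ belongs to the lattice, and its squared length is at most

$$2^{2B+1}P^{P/2}<\Pi .$$

The lattice has determinant $\Pi$, so two independent vectors in it have lengths whose product is at least $\Pi$. Hence every shortest vector is parallel to $(a,a')$, and the prediction is correct.

A mistake therefore implies that at least $P/8-P/200>P/10$ primes were mispredicted. After each mistake, choose one of them uniformly at random and pass the reduced example to the learner. The learner's loss on it is at least $1/2$. The chosen prime is bad with probability at most $1/20$, and otherwise $h^*$ has loss 0.

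By Azuma's inequality, the loss of $h^*$ over $T$ such rounds is at most $T/8$, except with probability $\delta/2$. Since $T/2>T/8+T/4$, Theorem 3 rules out $T$ mistakes. Finally, $|D|\le P^3+1$, which gives the stated bounds. □

## 4 Conclusion

For hypothesis spaces given by grammars over finite domains, prediction is polynomially cheaper than exhaustive search. This holds for all operations and in the presence of noise, and the number of examples remains logarithmic in the number of hypotheses. Under SETH, finding a single fitting expression admits no such saving in the worst case.

The result is asymptotic. The degree of the polynomial factor grows as $\eta$ decreases, and we make no claim about practical speed. Two questions remain open. The first is whether the exponent $\omega/3$ can be lowered towards $1/2$. The second is whether a similar theorem, with polynomially many examples, holds for programs that reuse intermediate results without restriction. For such programs the two parts of a description need not communicate through a few values, so Lemma 2 does not apply.
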